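\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Span}{\mathrm{Span}}
\newcommand{\prox}{\mathbf{prox}}

\begin{document}

\title{A Short Proof of the Lower Iteration Complexity Bounds\\ for Convex-Concave Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang, Hong and Zhang that deterministic first-order methods need
$\Omega\big(\sqrt{L_x/\mu_x+L_{xy}^2/(\mu_x\mu_y)+L_y/\mu_y}\cdot\ln(1/\epsilon)\big)$
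iterations on strongly convex and strongly concave saddle point problems. The proof uses one finite-dimensional instance, in which both blocks of the saddle point are multiples of the same explicit vector. The optimality conditions reduce to a quadratic equation, and the quantity under the square root is the sum of its roots. No approximation argument, case distinction or earlier lower bound is needed. We recover the full linear rate of the original theorem, with constant $1$ in place of $1/16$, for both blocks at once, and with or without the linear span assumption. The bound for proximal algorithms follows from the same instance.
\end{abstract}

\section{Introduction}

This paper concerns the number of iterations that a first-order method needs in order to solve
\begin{equation}\label{prob}
\min_{x\in\R^n}\max_{y\in\R^n}F(x,y),
\end{equation}
a basic model in game theory, imaging and machine learning. We work with the two problem classes of Zhang, Hong and Zhang \cite{ZHZ}. Throughout, $L_x\ge\mu_x>0$, $L_y\ge\mu_y>0$ and $L_{xy}>0$.

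\begin{definition}[Problem class $\cF(L_x,L_y,L_{xy},\mu_x,\mu_y)$]
The function $F$ is differentiable, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. The map $\nabla_xF$ is $L_x$-Lipschitz in $x$ and $L_{xy}$-Lipschitz in $y$. The map $\nabla_yF$ is $L_{xy}$-Lipschitz in $x$ and $L_y$-Lipschitz in $y$.
\end{definition}

\begin{definition}[Bilinear class $\cB(L_{xy},\mu_x,\mu_y)$]
Here $F(x,y)=f(x)+x^\top My-g(y)$ with $\|M\|_2\le L_{xy}$. The functions $f$ and $g$ are closed and strongly convex, with moduli $\mu_x$ and $\mu_y$.
\end{definition}

The main result of \cite{ZHZ} is the lower bound
\[
\Omega\left(\sqrt K\cdot\ln\frac1\epsilon\right)\ \text{ for }\cF(L_x,L_y,L_{xy},\mu_x,\mu_y),
\qquad\text{where}\quad
K:=\frac{L_x}{\mu_x}+\frac{L_{xy}^2}{\mu_x\mu_y}+\frac{L_y}{\mu_y}.
\]
Its precise form \cite[Theorem 4.5]{ZHZ} assumes $L_x>\mu_x$ and $L_y>\mu_y$. For each $k$ it provides an instance, of sufficiently large dimension $n\ge2k$, on which every algorithm with the linear span property satisfies
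\begin{equation}\label{old}
\|x^k-x^*\|^2\ge\frac{\bar q^{\,2k}}{16}\|x^0-x^*\|^2,
\qquad
\Delta(x^k,y^k)\ge\frac{\bar q^{\,2k}}{32}\,\mu_x\|x^0-x^*\|^2 .
\end{equation}
Here $(x^*,y^*)$ is the saddle point, $\Delta$ is the duality gap, and $\bar q\in(0,1)$ is a root of a certain quartic. For general deterministic algorithms, \cite[Theorem 4.7]{ZHZ} has the exponent $4k+2$ in place of $2k$. For both kinds of algorithm we shall prove
\[
\|x^k-x^*\|\ge q^k\|x^0-x^*\|
\qquad\text{and}\qquad
\|y^k-y^*\|\ge q^k\|y^0-y^*\|,
\]
with a rate $q\ge\bar q$. We also recover the companion bound $\Omega\big(\frac{L_{xy}}{\sqrt{\mu_x\mu_y}}\ln\frac1\epsilon\big)$ for proximal algorithms on $\cB(L_{xy},\mu_x,\mu_y)$ \cite[Theorems 3.5 and 3.7]{ZHZ}.

The proof in \cite{ZHZ} eliminates $y$ and arrives at a pentadiagonal system. It then locates a root of the characteristic quartic, builds an approximate solution, and transfers the estimate to the exact solution. An induction over rotations removes the span assumption. The proximal bound is derived separately.

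The shortest other route that we know treats the three terms of $K$ one at a time. Nesterov's quadratic \cite{Nes} accounts for $L_x/\mu_x$ and for $L_y/\mu_y$. A bilinear chain accounts for the coupling term; see \cite[Section 3]{ZHZ}, the infinite chain of Ibrahim et al.\ \cite{IAGM}, and the explicitly solved finite chain in \cite[Lemma E.5]{Ngu}. One then keeps the largest of the three bounds. Term-by-term bounds are natural when several oracles are counted separately, as in \cite{KB,Pod}. As a proof of the present theorem, however, this route requires the analysis of two chains and a comparison of cases. It also gives only the order of the bound. The rate in \eqref{old} is lost in general, and an uncoupled instance that is hard in $y$ says nothing about $x$. Our proof analyzes a single chain, with essentially the work needed for Nesterov's bound alone.

Several ingredients are borrowed. Chains with geometrically decaying solutions are taken from \cite{Nes}. Altering the end of a finite chain so that its solution is exactly geometric is a device of Lan and Zhou \cite{LZ}, used for finite-sum minimax problems in \cite{HXZ}. Our matrix $S$ is a compressed shift, a standard object in operator theory \cite{SF}. Choosing a basis in response to the queries goes back to Nemirovsky and Yudin \cite{NY}, and we use this idea in the form found in \cite{WS,CDHS}. Our contribution is to make all three Hessian blocks affine in $S$ and $S^\top$. A single vector then serves for both players, and the optimality conditions become two scalar equations.

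As for upper bounds, the proximal bound is attained by the method of Chambolle and Pock \cite{CP}. The order $\sqrt K$ is attained, up to logarithms, when the coupling is bilinear \cite{KGR,JST}. For nonlinear coupling, Podlipnova et al.\ \cite{Pod} have recently shown by a nonquadratic construction that a further term is necessary. We do not reprove that result.

\medskip
\textbf{Organization.} Section \ref{sec:classes} fixes the algorithm classes. Section \ref{sec:pure} contains the whole proof of the main theorem. Sections \ref{sec:prox} and \ref{sec:cc} apply the same instance to proximal algorithms and to problems without prescribed strong convexity. Section \ref{sec:end} concludes.

\section{The first-order algorithm classes}\label{sec:classes}

\subsection{The duality gap}

Let $\Delta(x,y):=\max_{y'}F(x,y')-\min_{x'}F(x',y)$. The point $x^*$ minimizes the strongly convex function $F(\cdot,y^*)$, and $y^*$ maximizes the strongly concave function $F(x^*,\cdot)$. Hence
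\begin{equation}\label{gap}
\Delta(x,y)\ge F(x,y^*)-F(x^*,y)\ge\frac{\mu_x}{2}\|x-x^*\|^2+\frac{\mu_y}{2}\|y-y^*\|^2 .
\end{equation}

\subsection{Algorithm classes with and without linear span structure}

As in the theorems of \cite{ZHZ}, every algorithm starts from $x^0=y^0=0$. We fix a number of iterations $k\ge1$ and write $(x^k,y^k)$ for the output.

\begin{definition}[Linear span classes]\label{def:span}
The output lies in $\cH_x^k\times\cH_y^k$, where $\cH_x^0=\cH_y^0=\{0\}$. For a \emph{pure first-order} algorithm,
\[
\cH_x^{j+1}=\cH_x^j+\Span\{\nabla_xF(x,y)\},\qquad
\cH_y^{j+1}=\cH_y^j+\Span\{\nabla_yF(x,y)\}.
\]
For a \emph{proximal} algorithm on the bilinear class,
\[
\cH_x^{j+1}=\cH_x^j+\Span\{\prox_{\gamma f}(x-\gamma My)\},\qquad
\cH_y^{j+1}=\cH_y^j+\Span\{\prox_{\gamma g}(y+\gamma M^\top x)\}.
\]
The spans run over all $(x,y)\in\cH_x^j\times\cH_y^j$ and all $\gamma>0$, and $\prox_{\gamma f}(u)$ denotes the minimizer of $f(\cdot)+\frac1{2\gamma}\|\cdot-u\|^2$.
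\end{definition}

\begin{definition}[General deterministic classes]\label{def:gen}
For $1\le j\le k$, the point $(x^j,y^j)$ is an arbitrary function of the class parameters and of the oracle's answers at $(x^0,y^0),\dots,(x^{j-1},y^{j-1})$. For a \emph{general pure first-order} algorithm, the answer at $(x,y)$ is $\nabla F(x,y)$. For a \emph{general proximal} algorithm it is $(My,M^\top x)$, and the proximal maps of $f$ and $g$ may be evaluated freely.
\end{definition}

Each of these classes contains its counterpart in \cite{ZHZ}.

\section{Lower bound for pure first-order algorithms}\label{sec:pure}

\subsection{The worst-case instance}

We begin with the number that plays the role of the condition number.

\begin{lemma}[Effective condition number]\label{lem:root}
The quadratic equation
\begin{equation}\label{quad}
(t\mu_x-L_x)(t\mu_y-L_y)-(t-1)L_{xy}^2=0
\end{equation}
has real roots, and its larger root $\kappa$ satisfies $\kappa\ge K/2>1$.
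\end{lemma}

\begin{proof}
The left side has a positive leading coefficient and is nonpositive at $t=L_x/\mu_x$, so the roots are real. Their sum is $K$, and $K>2$.
\end{proof}

Define
\[
q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad p:=\sqrt{1-q^2},\qquad
\xi:=(\sqrt\kappa+1)L_{xy},\qquad \eta:=\kappa\mu_x-L_x .
\]
By \eqref{quad} and $\kappa>1$, the numbers $\xi$ and $\eta$ are nonzero and satisfy
\begin{equation}\label{system}
(\kappa\mu_x-L_x)\,\xi=(\sqrt\kappa+1)L_{xy}\,\eta,
\qquad
(\kappa\mu_y-L_y)\,\eta=(\sqrt\kappa-1)L_{xy}\,\xi .
\end{equation}

Let $e_1,\dots,e_{k+1}$ be any orthonormal vectors in $\R^n$. Write $E_j:=\Span\{e_1,\dots,e_j\}$ and $E_0:=\{0\}$, and set
\begin{equation}\label{Sw}
S:=\sum_{i=1}^{k-1}e_{i+1}e_i^\top+e_{k+1}(pe_k+qe_{k+1})^\top,
\qquad
w:=p\sum_{i=1}^{k}q^{i-1}e_i+q^ke_{k+1}.
\end{equation}
Thus $S$ is the forward shift with a modified last row. One may think of $w$ as the infinite sequence $(p,pq,pq^2,\dots)$ with its whole tail, of norm $q^k$, stored in one coordinate.

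\begin{lemma}[Shift identities]\label{lem:shift}
We have $\|S\|_2\le1$, $\|w\|=1$, $S^\top w=qw$ and $Sw=(w-pe_1)/q$.
\end{lemma}

\begin{proof}
The vectors $e_1,\dots,e_{k-1},pe_k+qe_{k+1}$ are orthonormal, so $SS^\top=\sum_{i=2}^{k+1}e_ie_i^\top$ and $\|S\|_2\le1$. Next, $\|w\|^2=(1-q^{2k})+q^{2k}=1$, and
\[
S^\top w=p\sum_{i=1}^{k-1}q^ie_i+q^k(pe_k+qe_{k+1})=qw .
\]
Finally, $qSw=SS^\top w=w-pe_1$.
\end{proof}

Put $A:=\frac12(I-S)$ and $H:=\frac12(A+A^\top)$. The instance is
\begin{equation}\label{instance}
\begin{split}
F(x,y):={}&\frac12x^\top\big(\mu_xI+(L_x-\mu_x)H\big)x+L_{xy}\,x^\top Ay\\
&-\frac12y^\top\big(\mu_yI+(L_y-\mu_y)H\big)y-b_x\,e_1^\top x+b_y\,e_1^\top y,
\end{split}
\end{equation}
where
\[
b_x:=\frac{p}{4q}\big((L_x-\mu_x)\xi+2L_{xy}\eta\big),\qquad b_y:=\frac{p}{4q}(L_y-\mu_y)\eta .
\]
These two scalars do not depend on the choice of the $e_i$. From $\|S\|_2\le1$ we get $\|A\|_2\le1$ and $0\preceq H\preceq I$. Therefore $F\in\cF(L_x,L_y,L_{xy},\mu_x,\mu_y)$.

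\begin{lemma}[Exact saddle point]\label{lem:saddle}
The saddle point of \eqref{instance} is $(x^*,y^*)=(\xi w,\eta w)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:shift} and the definition of $q$ give
\[
A^\top w=\frac{w}{\sqrt\kappa+1},\qquad
Aw=-\frac{w}{\sqrt\kappa-1}+\frac{p}{2q}e_1,\qquad
Hw=-\frac{w}{\kappa-1}+\frac{p}{4q}e_1 .
\]
Substitute these into the gradient of \eqref{instance}. The multiples of $e_1$ cancel by the choice of $b_x$ and $b_y$, leaving
\begin{align*}
\nabla_xF(\xi w,\eta w)&=\frac{(\kappa\mu_x-L_x)\xi-(\sqrt\kappa+1)L_{xy}\eta}{\kappa-1}\,w,\\
\nabla_yF(\xi w,\eta w)&=\frac{(\sqrt\kappa-1)L_{xy}\xi-(\kappa\mu_y-L_y)\eta}{\kappa-1}\,w .
\end{align*}
Both vanish by \eqref{system}.
\end{proof}

\subsection{Lower bounding the duality gap}

It remains to show that $k$ iterations do not reach the direction $e_{k+1}$.

\begin{lemma}[Zero-chain property]\label{lem:chain}
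Let $0\le j\le k-1$, and let $x$ and $y$ be orthogonal to $e_{j+1},\dots,e_{k+1}$. Then both partial gradients of $F$ at $(x,y)$ lie in $\Span\{x,y\}+E_{j+1}$, and they are given by formulas in which $e_{j+2},\dots,e_{k+1}$ do not appear.
\end{lemma}

\begin{proof}
For $z$ orthogonal to $e_{j+1},\dots,e_{k+1}$, definition \eqref{Sw} reduces to
\begin{equation}\label{chain}
Sz=\sum_{i=1}^{j}(e_i^\top z)\,e_{i+1},\qquad S^\top z=\sum_{i=2}^{j}(e_i^\top z)\,e_{i-1}.
\end{equation}
Each partial gradient is a fixed linear combination of $e_1$ and of $z$, $Sz$, $S^\top z$ for $z\in\{x,y\}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $k\ge1$, and let $q$ be as above. Consider the inequalities
\begin{equation}\label{main}
\begin{gathered}
\|x^k-x^*\|\ge q^k\|x^*\|>0,\qquad \|y^k-y^*\|\ge q^k\|y^*\|>0,\\
\Delta(x^k,y^k)\ge q^{2k}D,\qquad\text{where } D:=\frac{\mu_x}{2}\|x^*\|^2+\frac{\mu_y}{2}\|y^*\|^2 .
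\end{gathered}
\end{equation}
\begin{enumerate}
\item[(a)] If $n\ge k+1$, there is an $F\in\cF(L_x,L_y,L_{xy},\mu_x,\mu_y)$ on which every pure first-order algorithm of Definition \ref{def:span} satisfies \eqref{main}.
\item[(b)] If $n\ge3k+1$, then for every general pure first-order algorithm of Definition \ref{def:gen} there is an $F\in\cF(L_x,L_y,L_{xy},\mu_x,\mu_y)$ on which it satisfies \eqref{main}.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the instance \eqref{instance}. It suffices to make $x^k$ and $y^k$ orthogonal to $e_{k+1}$. Indeed, Lemma \ref{lem:saddle} then gives
\[
\|x^k-x^*\|\ge|e_{k+1}^\top x^*|=q^k|\xi|=q^k\|x^*\| .
\]
The same holds for $y$, and \eqref{gap} gives the bound on $\Delta$.

(a) Take any orthonormal $e_1,\dots,e_{k+1}$. By Lemma \ref{lem:chain} and induction, $\cH_x^j,\cH_y^j\subseteq E_j$ for $j\le k$. Hence $x^k,y^k\in E_k$.

(b) We choose the $e_i$ while the algorithm runs, beginning with any unit vector $e_1$. For $j=1,\dots,k$, answer the query $(x^{j-1},y^{j-1})$ by the formulas of Lemma \ref{lem:chain} with index $j-1$, which use only $e_1,\dots,e_j$. The algorithm then produces $(x^j,y^j)$. Let $e_{j+1}$ be a unit vector orthogonal to the $3j<n$ vectors $e_i,x^i,y^i$ with $1\le i\le j$.

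At the end, $x^j$ and $y^j$ are orthogonal to $e_{j+1},\dots,e_{k+1}$ for every $0\le j\le k$. By Lemma \ref{lem:chain}, all our answers were true gradients of the resulting $F$. The algorithm is deterministic, so on this $F$ it produces the same points. In particular, its output is orthogonal to $e_{k+1}$.
\end{proof}

\begin{remark}[Iteration complexity]\label{rem:count}
The number $D=(\mu_x\xi^2+\mu_y\eta^2)/2$ does not depend on $k$. It can be given any positive value by scaling $(\xi,\eta)$, since \eqref{system} is homogeneous. Moreover, $\ln(1/q)\le1/q-1=2/(\sqrt\kappa-1)$. To guarantee a duality gap of at most $\epsilon<D$, an algorithm therefore needs
\[
k\ \ge\ \frac{\ln(D/\epsilon)}{2\ln(1/q)}\ \ge\ \frac{\sqrt\kappa-1}{4}\,\ln\frac D\epsilon\ \ge\ \frac{\sqrt{K/2}-1}{4}\,\ln\frac D\epsilon
\]
iterations. This holds for all parameters. It is the bound $\Omega(\sqrt K\ln(1/\epsilon))$, with an absolute constant once, say, $K\ge3$.
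\end{remark}

\subsection{Comparison with the original rate}

The proof is complete, and we only check that \eqref{main} implies \eqref{old}. Let $B_x=(L_x-\mu_x)/4$ and $B_y=(L_y-\mu_y)/4$ be positive. The quartic of \cite[Lemma 4.2]{ZHZ}, of which $\bar q$ is a root, can be written as
\[
(1-r)^4-\alpha r(1-r)^2+\beta r^2=0,\qquad
\alpha=\frac{L_{xy}^2}{4B_xB_y}+\frac{\mu_x}{B_x}+\frac{\mu_y}{B_y},\quad
\beta=\frac{\mu_x\mu_y}{B_xB_y}.
\]
For $r\in(0,1)$, put $t=\big(\frac{1+r}{1-r}\big)^2$ and $s=\frac{(1-r)^2}{r}=\frac4{t-1}$. Multiplied by $B_xB_y/r^2$, the quartic equation reads
\[
(\mu_x-B_xs)(\mu_y-B_ys)-L_{xy}^2s/4=0 .
\]
Multiplied further by $(t-1)^2$, it becomes \eqref{quad}. The map $r\mapsto t$ is increasing and sends $q$ to $\kappa$. Hence $q$ is the largest root of the quartic in $(0,1)$, and $q\ge\bar q$.

\section{Lower bound for proximal algorithms}\label{sec:prox}

Take $L_x=\mu_x$ and $L_y=\mu_y$ in Section \ref{sec:pure}. Then \eqref{quad} gives $\kappa=1+L_{xy}^2/(\mu_x\mu_y)$, and $q$ is exactly the rate in \cite[Theorem 3.5]{ZHZ}. Also $b_y=0$, so \eqref{instance} is the member of $\cB(L_{xy},\mu_x,\mu_y)$ with
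\[
f(x)=\frac{\mu_x}{2}\|x\|^2-b_xe_1^\top x,\qquad g(y)=\frac{\mu_y}{2}\|y\|^2,\qquad M=L_{xy}A .
\]

\begin{theorem}\label{thm:prox}
Let $k\ge1$, $\kappa=1+L_{xy}^2/(\mu_x\mu_y)$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
\begin{enumerate}
\item[(a)] If $n\ge k+1$, then on this instance every proximal algorithm of Definition \ref{def:span} satisfies
\[
\|y^k-y^*\|^2\ge q^k\|y^*\|^2\qquad\text{and}\qquad\Delta(x^k,y^k)\ge q^k\,\frac{\mu_y}{2}\|y^*\|^2 .
\]
\item[(b)] If $n\ge3k+1$, then every general proximal algorithm satisfies \eqref{main} on some instance in $\cB(L_{xy},\mu_x,\mu_y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The proximal maps are
\[
\prox_{\gamma f}(u)=\frac{u+\gamma b_xe_1}{1+\gamma\mu_x},\qquad \prox_{\gamma g}(v)=\frac{v}{1+\gamma\mu_y}.
\]
By \eqref{chain}, $AE_j\subseteq E_{j+1}$ and $A^\top E_j\subseteq E_j$ for $j\le k-1$. Induction gives $\cH_x^j\subseteq E_{\lceil j/2\rceil}$ and $\cH_y^j\subseteq E_{\lfloor j/2\rfloor}$ for $j\le k$. With $m=\lfloor k/2\rfloor$, the squared distance from $w$ to $E_m$ is $1-p^2\sum_{i=0}^{m-1}q^{2i}=q^{2m}\ge q^k$. Now use $y^*=\eta w$ and \eqref{gap}.

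(b) On these instances the first gradient, $\nabla_xF(0,0)=-b_xe_1$, determines $f$, and $g$ is known in advance. Furthermore, $My=\nabla_xF(x,y)-\nabla f(x)$ and $M^\top x=\nabla_yF(x,y)+\nabla g(y)$. So a general pure first-order algorithm can simulate the given algorithm step for step. Apply Theorem \ref{thm:main}(b), whose instance has the form \eqref{instance}.
\end{proof}

As in Remark \ref{rem:count}, both classes need at least $\frac14(\sqrt\kappa-1)\ln\frac{\mu_y\|y^*\|^2}{2\epsilon}$ iterations. This is the bound $\Omega\big(\frac{L_{xy}}{\sqrt{\mu_x\mu_y}}\ln\frac1\epsilon\big)$.

\section{Reduction to convex-concave problems}\label{sec:cc}

In \cite[Section 5]{ZHZ}, bounds without prescribed strong convexity are obtained by rescaling the instance and estimating $\|y^*\|/\|x^*\|$. Here both norms can be prescribed directly, because the proof of \eqref{main} uses nothing about $(\kappa,\xi,\eta)$ beyond $\kappa>1$, $\xi\eta\neq0$ and \eqref{system}.

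\begin{corollary}
Let $L_x,L_y,L_{xy},R_x,R_y>0$, let $2k\ge\max\big\{\frac{L_{xy}R_y}{L_xR_x},\frac{L_{xy}R_x}{L_yR_y}\big\}$, and let $n\ge3k+1$. For every general pure first-order algorithm there is a convex-concave $F$, with Lipschitz constants $L_x,L_y,L_{xy}$ and with $\|x^*\|=R_x$ and $\|y^*\|=R_y$, such that
\[
\Delta(x^k,y^k)\ge\frac1{16}\left(\frac{L_xR_x^2+L_yR_y^2}{(2k+1)^2}+\frac{2L_{xy}R_xR_y}{2k+1}\right).
\]
\end{corollary}

\begin{proof}
Set $\kappa=(2k+1)^2$ and $(\xi,\eta)=(R_x,R_y)$, and solve \eqref{system} for the moduli:
\[
\mu_x=\frac{L_x+(2k+2)L_{xy}R_y/R_x}{(2k+1)^2},\qquad
\mu_y=\frac{L_y+2kL_{xy}R_x/R_y}{(2k+1)^2}.
\]
The condition on $k$ ensures $\mu_x\le L_x$ and $\mu_y\le L_y$. The bracket in the claim equals $2D$, and $q^{2k}=(1+1/k)^{-2k}>1/8$. The claim follows from \eqref{main}.
\end{proof}

\section{Conclusion}\label{sec:end}

The linear-rate lower bounds of \cite{ZHZ} follow from the two identities $S^\top w=qw$ and $qSw=w-pe_1$. These reduce the optimality conditions to the scalar system \eqref{system}, which has a nonzero solution when $\kappa$ solves a quadratic equation whose roots add up to $K$. The error after $k$ iterations can then be read from the last coordinate of $w$. The argument concerns deterministic algorithms, as the original theorem does, and we do not claim that the rate $q$ is the best possible.

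\end{document}
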